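# The Round Complexity of Local Constrained Bayesian Optimization under RBF and Matérn Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Local Constrained Bayesian Optimization (LCBO) reaches a small Karush–Kuhn–Tucker (KKT) residual with a budget polynomial in the dimension $d$, spent over polynomially many rounds. We determine how far the number of rounds can be reduced. We consider independent RBF or Matérn ($\nu>2$) sample paths with at most $\alpha d$ equality constraints, $\alpha<1$, on a ball of sufficiently large constant radius. With $d^p$ noisy evaluations, for a sufficiently large non-integer $p$, a constant KKT residual takes
$$(1+o(1))\frac{\log\log d}{\log\omega}$$
rounds, where $\omega=\lfloor p\rfloor$ for the RBF kernel and $\omega=\nu-1$ for the Matérn kernel. With a fixed number $K$ of rounds, the necessary and sufficient budget is $d^{\Theta((\log d/\log\log d)^{1/K})}$ for RBF and $\exp(d^{\kappa+o(1)})$ for Matérn, where $1/\kappa=\sum_{j=1}^K(\nu-1)^j$. The results extend to boxes and other convex domains of suitable size, under a restriction on boundary outputs. The lower bounds cover all randomized algorithms. The upper bounds count evaluations and rounds, not computation.

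## 1. Introduction

Constrained Bayesian optimization (CBO) is used when the objective and the constraints can only be observed through costly experiments. Such experiments can often run side by side. Their cost then has two parts: the number of evaluations, and the number of times the optimizer must wait for results.

Local methods keep the first part polynomial in the dimension. Wu et al. (2023) proved this without constraints, and Jing et al. (2026) proved it with equality constraints for their algorithm LCBO. Each LCBO iteration evaluates one batch and takes one penalty-gradient step. Under a regularity condition, and for the RBF and Matérn-$5/2$ kernels, their Corollary 5.6 bounds the average squared stationarity residual after $K$ iterations by $\tilde O\big((m^{7/3}+\sigma m^2d)K^{-1/2}\big)$. This guarantee reaches a constant residual only after polynomially many rounds.

It is therefore natural to ask how much of the alternation between exploration and exploitation is needed for a polynomial budget. Worst-case lower bounds for parallel optimization do not answer this, because a typical sample path need not resemble their hard instances. For the RBF kernel, it is not even clear that a second round helps. Its sample paths are analytic, so one batch carries information about points far from every query.

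We answer the question for the kernels and domains described in the abstract (precisely, under Assumptions 5.1–5.3). Our contributions are:

- **Lower bounds.** No constant number of rounds suffices with a polynomial budget. The main tool for the RBF kernel is a packing bound: substantially fewer than $d^q$ evaluations can determine the gradient to accuracy about $\rho^{q-1}$ only on a set of small metric entropy at scale $\rho$.
- **A matching algorithm.** With a sufficiently large polynomial budget, $O(\log\log d)$ rounds suffice, and we identify the leading constant. No regularity condition is assumed.
- **The price of few rounds.** For each fixed $K$, we find the required budget. It is quasi-polynomial in $d$ for RBF and, at constant tolerance, stretched-exponential for Matérn.

The problem throughout is
$$\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad c(x)=0,\qquad c=(c_1,\dots,c_m).$$
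Write $F=(f,c_1,\dots,c_m)$. One *evaluation* at $x$ returns $F(x)+\xi$, with fresh noise $\xi\sim\mathcal N(0,\sigma^2I)$.

**Remark 1.1.** As in LCBO, infeasible points may be evaluated. The lower bounds also allow evaluations outside $\mathcal X$.

## 2. Related Work

**Local Bayesian optimization.** GIBO (Müller et al., 2021) introduced the alternation between learning a gradient and following it. The analyses of Wu et al. (2023) and Jing et al. (2026) give upper bounds for particular algorithms of this kind.

**Optimization in few rounds.** Li and Scarlett (2022) and Ma et al. (2026) study cumulative regret with few batches, in fixed dimension and over a ball of a reproducing kernel Hilbert space. Round complexity over worst-case classes is studied by Balkanski and Singer (2018) for convex functions, by Bubeck and Mikulincer (2020) and Zhou et al. (2025) for stationary points, and by Loginov et al. (2026) for highly smooth zeroth-order problems. Our instances are drawn from the prior, and $d\to\infty$.

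The closest upper bound is due to Belitser et al. (2012). They locate the maximizer of a Hölder function in fixed dimension by repeated zooming, and each stage raises the error to the power "smoothness minus one". Our refinement step follows their idea. We show that this order cannot be improved under the Matérn prior. We also show that, for an analytic prior in high dimension, the budget exponent takes over the role of smoothness.

**Random landscapes.** Our first round finds a well-conditioned local solution by optimizing a surrogate globally over a ball. Huang and Sellke (2025) give evidence that the analogous task in spin glasses is computationally hard. This is compatible with our results, which do not bound computation. Borrowed proof techniques are credited where they are used.

## 3. Preliminaries

### 3.1 Gaussian Process Fundamentals

We measure distance in lengthscales and write both kernels as
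$$k(x,y)=\mathbb E\,e^{-S|x-y|^2/2}.$$
For the RBF kernel, $S=1$, and we set $\nu=\infty$. For the Matérn kernel, $S=\nu/\Gamma$ with $\Gamma\sim\mathrm{Gamma}(\nu,1)$, so $\mathbb P(t\le S\le2t)\asymp t^{-\nu}$ for $t\ge1$. In both cases $\mathbb ES\ge1$, and $\mathbb ES^s<\infty$ for every real $s<\nu$.

Let $\Omega=\sqrt S\,N$, with $N\sim\mathcal N(0,I_d)$ independent of $S$. Then $\Phi(x)=e^{\mathrm i\langle\Omega,x\rangle}\in L^2$ is a feature map for $k$. When $\nu>2$, sample paths are almost surely $C^2$.

### 3.2 Modeling for Batched Constrained Optimization

A *$K$-round algorithm with budget $n$* evaluates at most $K$ batches of total size at most $n$, and then reports a pair $(\hat x,\hat\lambda)$. Each batch may depend on earlier observations and on private randomness. Thus $K$ iterations of LCBO use $K$ rounds, plus one for an initial design.

Let $g$ denote a generic component of $F$. For a design $Z$, let $\Sigma_Z(x)$ be the posterior covariance of $\nabla g(x)$, and let $\mu$ be the posterior mean of $F$. Given the history of any algorithm, the components of $F$ remain independent Gaussian processes, and the usual posterior formulas apply to the realized design.

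### 3.3 Notations and Definitions

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, and $\|D^iF(x)\|=\sup_{|u|=1}|\partial_u^iF(x)|$. Jacobians have one row per function, and $s_{\min}(A)=\min_{|w|=1}|A^\top w|$. A set is *$\rho$-separated* if its points are pairwise at least $\rho$ apart. Throughout, $\ell=\log d$.

**Definition 3.1 (KKT residuals).** With $N_{\mathcal X}$ the normal cone,
$$r_s(x,\lambda)=\operatorname{dist}\big(\nabla f(x)+\nabla c(x)^\top\lambda,\,-N_{\mathcal X}(x)\big),\qquad r_f(x)=|c(x)|.$$
Jing et al. state their bounds for the squares of these quantities.

At an interior point chosen without data, $r_s$ is of order $\sqrt d$. We ask for a polynomial improvement on this.

**Definition 3.2 (Success).** Fix $a>0$. An algorithm *succeeds* if
$$\max\{r_s(\hat x,\hat\lambda),\,r_f(\hat x)\}\le d^{1/2-a}.$$
Constant tolerance corresponds to $a=1/2$. Let $n^*(K)$ be the least budget with which a $K$-round algorithm succeeds with probability at least $1/2$. Let $K^*(n)$ be the least number of rounds with which budget $n$ does so.

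## 4. Proposed Algorithm

The algorithm first finds a point near a well-conditioned solution and then refines it. Put $\bar F=F/\sqrt d$ and $\chi=(1-\sqrt\alpha)/4$. Define the *defect* and, for $\theta=(x,\lambda)$, the *KKT map*:
$$\Delta_F(x)=\max\Big\{|\bar c(x)|,\ |\nabla\bar f(x)|,\ 2\chi-\lambda_{\min}(\nabla^2\bar f(x)),\ 2\chi-s_{\min}(\nabla\bar c(x))\Big\},$$
$$G_F(\theta)=\big(\nabla\bar f(x)+\nabla\bar c(x)^\top\lambda,\ \bar c(x)\big).$$
Constraint terms are omitted when $m=0$. Replacing $F$ by $\mu$ gives $\Delta_\mu$ and $G_\mu$.

The **exploration** step, $\mathrm{Explore}(V,b)$, chooses $b$ points of $V$ one after another. Each maximizes the posterior variance given the points already chosen in this batch. Variances do not depend on observed values, so the whole batch is evaluated in one round. The **exploitation** step minimizes $|G_\mu|$ over a ball.

**Algorithm 1.** *Input:* a constant $\varepsilon$, radii $\rho_0=\varepsilon^{-4}+1,\rho_1,\dots,\rho_K$, and batch sizes $b_1,\dots,b_K$.

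1. Run $\mathrm{Explore}(B(0,2\rho_0),b_1)$ and update $\mu$.
2. Let $x_0$ minimize $\Delta_\mu$ over $B(0,\varepsilon^{-4})$, and set $\theta_0=(x_0,0)$.
3. Let $\theta_1=(x_1,\lambda_1)$ minimize $|G_\mu|$ over $B(\theta_0,\sqrt\varepsilon)$.
4. For $j=2,\dots,K$:
   - Run $\mathrm{Explore}(B(x_{j-1},2\rho_{j-1}),b_j)$ and update $\mu$.
   - Let $\theta_j=(x_j,\lambda_j)$ minimize $|G_\mu|$ over $B(\theta_{j-1},\rho_{j-1})$.
5. Report $\theta_K$.

The schedules are given in Appendix A.5.

## 5. Theoretical Analysis

### 5.1 Assumptions

**Assumption 5.1 (Prior).** The components of $F$ are independent centered Gaussian processes with a common kernel, either RBF or Matérn with $\nu>2$. The noise level $\sigma>0$ is fixed, and $0\le m\le\alpha d$ for a fixed $\alpha\in(0,1)$.

**Assumption 5.2 (Domain).** The set $\mathcal X$ is compact and convex, and $B(0,R_0)\subset\mathcal X\subset B(0,d)$. Here $R_0\ge1$ is a constant, fixed in Appendix A.5, that depends only on the kernel, $\sigma$ and $\alpha$.

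**Assumption 5.3 (Reported point).** Algorithms must report an *admissible* point.

- If $\mathcal X$ is a ball centered at $0$, every point is admissible.
- If $\mathcal X$ is a box, a point is admissible when $m$ plus its number of active bounds is at most $\alpha d$.
- For any other domain, the admissible points are the interior points.

**Remark 5.4.** Assumption 5.2 covers the unit cube with a sufficiently small constant lengthscale. Assumption 5.3 is used only in the lower bounds. It excludes corners, where the normal cone can absorb most of the gradient. On the event that it succeeds in our analysis, Algorithm 1 reports an interior point.

### 5.2 Main Results

All results hold under Assumptions 5.1–5.3 as $d\to\infty$, with the kernel, $\sigma$, $\alpha$ and $a$ fixed. The proofs are in Appendix A. For the Matérn kernel, put
$$\Lambda_K=\sum_{j=1}^K(\nu-1)^j.$$

**Theorem 5.5 (Lower bound).** There is a constant $C_0$ such that, in each case below, every $K$-round algorithm with budget $n$ succeeds with probability $o(1)$. The $o(1)$ is uniform in the algorithm, $K\ge1$ and $n$.

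1. The kernel is RBF, and some integer $q\ge3$ satisfies $n\le(d/\ell^8)^q$ and $C_0(q-1)^K\log\ell\le\ell$.
2. The kernel is Matérn, $n\le e^d$, and $\Lambda_K\big(\tfrac12\log\log(en)+C_0\log\ell\big)\le a\ell$.

The stationarity requirement alone fails, even if $\hat\lambda$ is chosen with full knowledge of $F$.

Algorithm 1 matches this bound at both ends of the trade-off.

**Theorem 5.6 (Polynomial budget).** There is a constant $p_0$ such that, for every fixed non-integer $p\ge p_0$,
$$K^*(d^p)=(1+o(1))\frac{\log\log d}{\log\omega},\qquad 
\omega=\begin{cases}\lfloor p\rfloor&\text{(RBF)},\\ \nu-1&\text{(Matérn)}.\end{cases}$$

**Theorem 5.7 (Fixed number of rounds).** For every fixed $K\ge1$,
$$n^*(K)=\begin{cases}d^{\,\Theta\left((\log d/\log\log d)^{1/K}\right)}&\text{(RBF)},\\[2pt] \exp\!\big(d^{\,\min\{1,\,2a/\Lambda_K\}+o(1)}\big)&\text{(Matérn)}.\end{cases}$$

In both theorems, Algorithm 1 attains the upper bound with success probability $1-o(1)$.

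**Remark 5.8.** The leading term in Theorem 5.6 does not depend on $a$. For $p$ large enough, reaching residual $d^{0.49}$ and reaching residual $d^{-10}$ take asymptotically the same number of rounds.

**Remark 5.9.** Take the Matérn-$5/2$ kernel of Jing et al. and constant tolerance. One, two and three rounds require $\exp(d^{\kappa+o(1)})$ evaluations with $\kappa=2/3$, $4/15$ and $8/57$, respectively. Enlarging the exponent $p$ beyond $p_0$ does not change the leading number of rounds for this kernel, whereas it keeps reducing that number for the RBF kernel.

## 6. Conclusion

Under Assumptions 5.1–5.3, the polynomially many rounds in the LCBO guarantee can be reduced to order $\log\log d$ while the budget stays polynomial, and they cannot be reduced further. The results are asymptotic, and the constants $R_0$ and $p_0$ from our proofs are large. We leave open the case of small exponents $p$, outputs on low-dimensional faces of a box, and whether the optimal number of rounds is attainable in polynomial time.

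## Appendix A. Proofs

The constant $C$ may change from line to line and depends only on the kernel, $\sigma$ and $\alpha$. Subscripts indicate further dependence. We always take $d$ sufficiently large. Fix $s_0=\min\{5/2,\,1+\nu/2\}$, so that $2<s_0<\min\{3,\nu\}$.

### A.1 Two Gaussian estimates

**Lemma A.1 (Uniform bounds).** Let $H=F-\mu$ for a fixed design, possibly empty, and let $i\in\{0,1,2\}$. Suppose each component of $\partial_u^iH(y)$ has standard deviation at most $v$, for all unit $u$ and all $y$ in a ball of radius $\rho$. With probability at least $1-e^{-d}$, throughout that ball,
$$\|D^iH(y)\|\le Cv\sqrt{d\log\big(e+(1+\rho)/v\big)}.$$
The same statement holds for the differences $\partial_u^iH(y)-\partial_u^iH(y')$ over any set of pairs in the ball.

*Proof.* Consider the process $w^\top\partial_u^iH(y)$, indexed by $y$ and unit vectors $u,w$. Conditioning only decreases variances, so its canonical metric is at most that of the prior.

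The feature of $\partial_u^ig(y)$ is $(\mathrm i\langle\Omega,u\rangle)^i\Phi(y)$, and $\mathbb E|\langle\Omega,u\rangle|^{2s_0}\le C$. By Hölder's inequality and $|e^{\mathrm it}-1|\le2|t|^{s_0-2}$, the metric is at most
$$C\big(|y-y'|^{s_0-2}+|u-u'|+|w-w'|\big).$$
The log-covering number at scale $t$ is therefore at most $Cd\log(e+(1+\rho)/t)$, and the diameter is at most $2v$. Dudley's bound and the Borell–TIS inequality give the claim. Indexing by pairs changes only $C$. ∎

The next lemma reduces a least singular value to the distance from a vector to a subspace, as in Sankar et al. (2006).

**Lemma A.2 (Small singular values).** Let $A$ be an $(m+1)\times D$ matrix with $m<D\le d$. Suppose its rows are independent Gaussian vectors with arbitrary means and covariances $\succeq\tau^2I$. Then, for all $t>0$,
$$\mathbb P\big(s_{\min}(A)\le t\tau\sqrt d\big)\le C^dt^{D-m}.$$

*Proof.* Rescale and condition on the excess randomness. We may then assume that $\tau=1$ and that the entries are independent with variance one.

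Take a $1$-net of the unit sphere of $\mathbb R^{m+1}$ with at most $3^{m+1}$ points. If $|A^\top w|\le t\sqrt d$ for a unit $w$, some net point $u$ has $\langle u,w\rangle\ge1/2$. Then $A^\top u$ is within $2t\sqrt d$ of the subspace $A^\top(u^\perp)$.

For fixed $u$, this subspace has dimension at most $m$ and is independent of $A^\top u$. Project onto $j=D-m$ directions orthogonal to it. Bounding the Gaussian density by its maximum, the probability is at most $(2t\sqrt{ed/j})^j\le C^dt^j$. A union bound over the net finishes the proof. ∎

### A.2 Where a design can resolve the gradient

Put $\delta=(1-\alpha)/3$. For a design $Z$, define the *resolved set*
$$\mathcal A_Z(\tau)=\{x\in\mathbb R^d:\ \Sigma_Z(x)\text{ has more than }\delta d\text{ eigenvalues smaller than }\tau^2\}.$$

**Lemma A.3 (Matérn kernel).** There is a constant $c_1\in(0,1]$ with the following property. Let $|Z|\le n$, $0<\rho\le1$ and $\tau=c_1\big(\rho/\sqrt{\log(en)}\big)^{\nu-1}$. Then every $\rho$-separated subset of $\mathcal A_Z(\tau)$ has at most $n$ points.

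*Proof.* It suffices to show that $\Sigma_Z(x)\succeq\tau^2I$ whenever $x$ is at least $\rho/2$ from every design point $z_i$.

Put $h=\rho/\sqrt{8\log(en)}$ and $\mathcal I=\{h^{-2}\le S\le2h^{-2}\}$. Split $g$ into two independent processes, one of which, $g_h$, has kernel $\mathbb E[e^{-S|x-y|^2/2};\mathcal I]$. For a unit $u$, let $W=h^{1-\nu}\partial_ug_h(x)$. Since $\mathbb P(\mathcal I)\asymp h^{2\nu}$,
$$\operatorname{Var}W\asymp1,\qquad\operatorname{Cov}(\partial_ug(x),W)\asymp h^{\nu-1}.$$
The covariances $\phi_i=\operatorname{Cov}(g(z_i),W)$ satisfy
$$|\phi_i|\le h^{1-\nu}\,\mathbb E\big[S|x-z_i|e^{-S|x-z_i|^2/2};\mathcal I\big]\le Ch^\nu e^{-|x-z_i|^2/(4h^2)}.$$
Hence $\phi_i^2\le C/n$.

The variable $W'=W-\sigma^{-2}\sum_i\phi_i\xi_i$ has variance at most $C$ and is uncorrelated with every observation $g(z_i)+\xi_i$. Its covariance with the posterior error of $\partial_ug(x)$ is therefore of order $h^{\nu-1}$. Cauchy–Schwarz gives $u^\top\Sigma_Z(x)u\ge h^{2\nu-2}/C$. ∎

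The RBF kernel has no such short-range component. Instead, we show that a large resolved set would contain more nearly independent degree-$q$ features than $n$ evaluations can span.

**Lemma A.4 (RBF kernel).** Let $2\le q\le\ell$ be an integer, $|Z|\le n\le(d/\ell^8)^q$, $d^{-a}\le\rho\le1$, and $\tau=(\rho/\ell^2)^{q-1}$. For $d$ large, depending only on $\alpha$ and $a$, every $\rho$-separated subset of $\mathcal A_Z(\tau)$ has at most $\ell^{2d}$ points.

*Proof.* In any feature space for $k$, a posterior variance is at least the squared distance from the corresponding feature to the span of the design features. This span has dimension at most $n$. Suppose the lemma fails.

*Step 1: reduction to a unit ball.* Unit directional derivatives at two points a distance $t$ apart have covariance at most $(1+t^2)e^{-t^2/2}$ in absolute value. This is at most $1/(4n)$ for $t\ge R:=C\sqrt{\log(en)}$. Note that $R\le C\ell$.

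Suppose $\mathcal A_Z(\tau)$ contained $2n$ points that are $R$-separated. At each, choose a unit directional derivative with posterior variance below $\tau^2\le1/4$. The prior Gram matrix of these derivatives has trace $2n$ and norm at most $3/2$. Their projections onto an $n$-dimensional space have total squared norm at most $3n/2$. Their average posterior variance is then at least $1/4$, a contradiction.

So $\mathcal A_Z(\tau)$ is covered by $2n$ balls of radius $R$, and hence by $2n(C\ell)^d$ unit balls. Since $2n(C\ell)^de^d<\ell^{2d}$, one unit ball contains a $\rho$-separated set $P\subset\mathcal A_Z(\tau)$ with $|P|\ge e^d$.

*Step 2: a well-spread measure on $P$.* Put $\gamma=d/\ell^2$ and $T=32d/\rho^2$. Maximize
$$\Psi(o,t)=t^\gamma\sum_{x\in P}e^{-t|x-o|^2/2}$$
over $o\in\mathbb R^d$ and $t\in[0,T]$. This choice of center and scale is in the spirit of the entropy of Colding and Minicozzi (2012). The maximum is attained, because projecting $o$ onto the convex hull of $P$ does not decrease $\Psi$.

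At most one point of $P$ is closer than $\rho/2$ to $o$. At most $(j+2)^d$ points are closer than $(j+1)\rho/2$. Thus
$$\Psi(o,T)\le T^\gamma\Big(1+\sum_{j\ge1}(j+2)^de^{-4dj^2}\Big)\le2T^\gamma=e^{o(d)}.$$
On the other hand, $\Psi\ge e^{d-1/2}$ when $t=1$ and $o$ is the center of the unit ball. So a maximizer $(o,t)$ has $0<t<T$.

Draw $x\in P$ with probability proportional to $e^{-t|x-o|^2/2}$, and set $Y=\sqrt t\,(x-o)$. Stationarity in $t$, and the inequality $\Psi(o+v/\sqrt t,t)\le\Psi(o,t)$, give
$$\mathbb E|Y|^2=2\gamma,\qquad\mathbb Ee^{\langle Y,v\rangle}\le e^{|v|^2/2}\quad\text{for all }v.\tag{1}$$
In particular $\mathbb EY=0$. Hence $o$ lies in the convex hull of $P$, and $|x-o|\le2$.

The sub-Gaussian bound in (1) gives $\mathbb E\langle Y,v\rangle^{2j}\le(4j)^j|v|^{2j}$. Minkowski's inequality then gives $\mathbb E|Y|^{2j}\le(4jd)^j$. So, for an independent copy $Y'$,
$$\mathbb E\langle Y,Y'\rangle^{2(q-1)}\le(16q^2d)^{q-1}.\tag{2}$$

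*Step 3: counting degree-$q$ features.* Let $D=\lfloor\delta d\rfloor$. At each $x\in P$, choose orthonormal vectors $u_{x,1},\dots,u_{x,D}$ orthogonal to $x-o$, along which the posterior variance is below $\tau^2$. This is possible because the low-variance eigenspace has dimension at least $D+1$.

Let $\operatorname{Sym}$ be the orthogonal projection onto symmetric tensors, and define
$$V_i=\operatorname{Sym}\big(Y^{\otimes(q-1)}\otimes u_{x,i}\big),\qquad M=\mathbb E\sum_{i=1}^DV_iV_i^\top.$$
Since $u_{x,i}\perp Y$, we have $|V_i|^2=|Y|^{2(q-1)}/q$. Jensen's inequality and (1) give
$$\operatorname{tr}M\ge\frac Dq(2\gamma)^{q-1}\ge\frac{\delta}{2\ell}\,d^q\Big(\frac2{\ell^2}\Big)^{q-1}.\tag{3}$$
Before symmetrization, $M$ is dominated by $\mathbb E(YY^\top)^{\otimes(q-1)}\otimes I_d$ in the positive semidefinite order. By (2),
$$\|M\|_{\mathrm F}^2\le d\,\mathbb E\langle Y,Y'\rangle^{2(q-1)}\le(4q)^{2(q-1)}d^q.$$
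Therefore every orthogonal projection $\Pi$ of rank at most $n$ satisfies
$$\operatorname{tr}(\Pi M)\le\sqrt n\,\|M\|_{\mathrm F}\le\frac{d^q}{\ell^4}\Big(\frac4{\ell^3}\Big)^{q-1}\le\tfrac12\operatorname{tr}M.\tag{4}$$

Now use the RBF feature map $x\mapsto e^{-|y|^2/2}\bigoplus_{j\ge0}y^{\otimes j}/\sqrt{j!}$, where $y=x-o$. The degree-$q$ component of its derivative along $u_{x,i}$ is
$$\frac q{\sqrt{q!}}\,e^{-|y|^2/2}\,t^{-(q-1)/2}\,V_i.$$
Let $\Pi$ project onto the span of the degree-$q$ components of the design features. Keeping only this degree can only decrease the distance to the design span. By (3), (4) and $(q-1)!\le\ell^{q-1}$,
$$D\tau^2\ \ge\ \frac{q^2e^{-4}}{q!\,T^{q-1}}\operatorname{tr}\big((I-\Pi)M\big)\ \ge\ \frac{D}{2e^4}\Big(\frac{\rho^2}{16\ell^3}\Big)^{q-1}.$$
This contradicts $\tau^2=(\rho^2/\ell^4)^{q-1}$ for large $d$. ∎

### A.3 Proof of Theorem 5.5

Put $\beta=1+3/\delta$.

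**Lemma A.5 (Round elimination).** Let $K\le d$ and $1=\tau_0\ge\tau_1\ge\dots\ge\tau_K>0$. Set $t_j=\tau_{j-1}/\ell^\beta$ for $1\le j\le K+1$. Suppose that, for every $j\le K$ and every design with $|Z|\le n$, each $t_j$-separated subset of $\mathcal A_Z(\tau_j)$ has at most $\ell^{2d}$ points. Then every $K$-round algorithm with budget $n$ satisfies
$$\inf_\lambda r_s(\hat x,\lambda)>\sqrt d\,t_{K+1}$$
with probability $1-o(1)$.

*Proof.* By Lemma A.1, with probability $1-o(1)$,
$$\|DF\|,\ \|D^2F\|\le\ell\sqrt d\quad\text{on }B(0,d).\tag{5}$$
Call an admissible $x$ *good* if $\inf_\lambda r_s(x,\lambda)\le\sqrt d\,t_{K+1}$.

To each $y\in\mathcal X$, attach a family $\mathcal E_y$ of subspaces:

- for a ball, one hyperplane orthogonal to $y$;
- for a box, all coordinate subspaces of codimension at most $\alpha d-m$;
- otherwise, only $\mathbb R^d$.

There are at most $2^d$ of them, and each has dimension at least $m+3\delta d-1$.

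We claim that, under (5), a good point $x$ within distance $t_j$ of $y$ forces
$$\min_{E\in\mathcal E_y}s_{\min}\big(DF(y)|_E\big)\le4\ell\sqrt d\,t_j.\tag{6}$$
Choose $\lambda$ with $r_s(x,\lambda)\le2\sqrt d\,t_j$, and normalize $(1,\lambda)$ to a unit vector $w$. Then $DF(x)^\top w$ is within $2\sqrt d\,t_j$ of its projection $v$ onto the cone $-N_{\mathcal X}(x)$, and $|v|\le\ell\sqrt d$.

For a box or an interior point, $v$ is orthogonal to some $E\in\mathcal E_y$. For a boundary point of a ball, $v$ is parallel to $x$ and $|x|\ge1$, so its projection onto $E$ has norm at most $\ell\sqrt d\,t_j$. Finally, moving from $x$ to $y$ changes $DF$ by at most $\ell\sqrt d\,t_j$. This proves (6).

Let $Z_j$ be the design after round $j$, and put $\mathcal A_j=\mathcal A_{Z_j}(\tau_j)\cap\mathcal X$. The prior gradient covariance is $(\mathbb ES)I\succeq I$, so $\mathcal A_0=\emptyset$. For $j\le K$, let $P_j$ be a maximal $t_j$-separated subset of $\mathcal A_j\setminus\mathcal A_{j-1}$. Let $P_{K+1}=\{\hat x\}\setminus\mathcal A_K$. Then $\hat x$ is within $t_j$ of a point of $P_j$ for some $j\le K+1$.

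Condition on the private randomness and the observations of the first $j-1$ rounds. These determine $P_j$, because posterior covariances depend only on the design. Fix $y\in P_j$ and $E\in\mathcal E_y$. Since $y\notin\mathcal A_{j-1}$, there is a subspace $E'\subset E$ of dimension at least $m+\delta d$ on which $\Sigma_{Z_{j-1}}(y)\succeq\tau_{j-1}^2I$. Restricting to $E'$ can only decrease $s_{\min}$.

By Lemma A.2, the conditional probability of (6) is at most $C^d(4\ell^{1-\beta})^{\delta d}$. Summing over $y$ and $j$ gives
$$(K+1)\,\ell^{2d}\,C^d\,\ell^{-3d}=o(1).$$
So $\hat x$ is good with probability $o(1)$. ∎

*Proof of Theorem 5.5.* The hypotheses imply $K\le d$. It suffices to find $\tau_j$ satisfying Lemma A.5 with $t_{K+1}\ge d^{-a}$.

For RBF, take $\tau_j=(t_j/\ell^2)^{q-1}$. Then
$$\log(1/\tau_j)=(q-1)\big(\log(1/\tau_{j-1})+(\beta+2)\log\ell\big).$$
Since $q\ge3$, this gives $\log(1/t_{K+1})\le C(q-1)^K\log\ell$. For $C_0$ large, the hypothesis gives $q\le\ell$ and $t_j\ge d^{-a}$ for all $j$. Lemma A.4 therefore applies.

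For Matérn, take $\tau_j=c_1\big(t_j/\sqrt{\log(en)}\big)^{\nu-1}$. Lemma A.3 applies, and $n\le e^d\le\ell^{2d}$. Unrolling the recursion gives
$$\log(1/t_{K+1})\le\Lambda_K\big(\tfrac12\log\log(en)+C\log\ell\big),$$
which is at most $a\ell$ for $C_0$ large. ∎

### A.4 Analysis of Algorithm 1

Let $\mathcal R(\rho,q)$ be the least uniform $L^2$ error with which a polynomial map of degree below $q$ approximates $\Phi$ on a ball of radius $\rho$. By stationarity, it does not depend on the center.

**Lemma A.6 (Approximation).** If $0<s\le q$ and $s<\nu$, then
$$\mathcal R(\rho,q)\le(\mathbb ES^s)^{1/2}\big(3\rho/\sqrt q\big)^s.$$

*Proof.* Given $S$, the Taylor polynomial of degree $q-1$ has $L^2$ error at most
$$(\rho\sqrt S)^q\,\frac{\sqrt{(2q-1)!!}}{q!}\le U^q,\qquad U=3\rho\sqrt{S/q}.$$
Use this polynomial on the event $\{U\le1\}$, and zero otherwise. The conditional error is at most $\min\{1,U^q\}\le U^s$. ∎

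Put $B_s=6^s(\mathbb ES^s)^{1/2}$.

**Lemma A.7 (One batch).** Let $2<s<\nu$, $0<h\le1/2$ and $h\le\rho\le2h^{-8}$. Suppose $\mathcal R(2\rho,q)\le B_sh^s$. Set
$$D=\binom{d+q-1}{d},\qquad b=\big\lceil Dh^{-2s}\log(eD/h)\big\rceil.\tag{7}$$
After $\mathrm{Explore}(B(x,2\rho),b)$, with probability at least $1-3e^{-d}$ given the earlier history,
$$\sup_{B(x,\rho)}\|D^i(F-\mu)\|\le C_sh^{s-i}\sqrt{d\log(1/h)},\qquad i=0,1,2.$$

*Proof.* We use the information-gain argument of Srinivas et al. (2010), with the low-rank splitting of Vakili et al. (2021). Earlier data only reduce variances, so we may ignore them when bounding variances.

Let $v_t$ be the largest posterior variance on $B(x,2\rho)$ after $t-1$ choices. Then $1\ge v_1\ge v_2\ge\cdots$. Project the batch features onto the span of the coefficients of an approximating polynomial, which has dimension at most $D$. This splits their Gram matrix $\mathbf K$ into two positive semidefinite parts, one of rank at most $D$ and one of trace at most $C_sbh^{2s}$. Hence
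$$bv_{b+1}\le C\sum_{t\le b}\log(1+v_t/\sigma^2)=C\log\det(I+\mathbf K/\sigma^2)\le CD\log(1+b/\sigma^2)+C_sbh^{2s}.$$
So a component $H$ of $F-\mu$ has $\|H(y)\|_{L^2}\le C_sh^s$ on $B(x,2\rho)$.

Fix $y\in B(x,\rho)$ and a unit $u$. The Taylor remainder of $e^{\mathrm it}$ after degree $\lceil s\rceil-1$ is at most $2|t|^s$. The corresponding remainder of $t\mapsto g(y+tu)$ therefore has $L^2$ norm at most $C_s|t|^s$. The same holds for $H$, which is an orthogonal projection of $g$ in $L^2$.

It follows that the Taylor polynomial of $t\mapsto H(y+tu)$ has $L^2$ norm at most $C_sh^s$ on $[-h,h]$. Recovering its coefficients by interpolation gives $\|\partial_u^iH(y)\|_{L^2}\le C_sh^{s-i}$. Now apply Lemma A.1. ∎

The next lemma takes the place of a regularity assumption. Its proof combines a second-moment bound with concentration, following Frieze (1990).

**Lemma A.8 (A well-conditioned point).** For every sufficiently small fixed $\varepsilon>0$, with probability $1-o(1)$, some $x\in B(0,\varepsilon^{-4})$ has $\Delta_F(x)\le3\varepsilon$.

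*Proof. One point.* The variables $c(x)$, $\nabla c(x)$, $\nabla f(x)$ and $\nabla^2f(x)$ are independent.

- Each of $|\bar c(x)|\le\varepsilon$ and $|\nabla\bar f(x)|\le\varepsilon$ has probability at least $(\varepsilon/C)^d$.
- A standard $m\times d$ Gaussian matrix has least singular value at least $\sqrt d-\sqrt m-t$ with probability at least $1-e^{-t^2/2}$. So $s_{\min}(\nabla\bar c(x))\ge2\chi$ with probability at least $1/2$.
- The Hessian has the law of $(\mathbb ES^2)^{1/2}(W+\zeta I)$, where $W$ is a GOE matrix with off-diagonal variance one and $\zeta$ is an independent standard normal. The event $\{\|W\|\le3\sqrt d,\ \zeta\ge4\sqrt d\}$ has probability at least $e^{-Cd}$, and on it $\nabla^2\bar f(x)\succeq I$.

Thus $\pi:=\mathbb P(\Delta_F(x)\le\varepsilon)\ge\varepsilon^{3d}$ for small $\varepsilon$.

*Two points.* Let $|x-y|\ge1/\varepsilon$. Take a linear combination of derivatives of $g$ of order at most two at $x$, and another at $y$. Their covariance is
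$$\mathbb E\big[P(\Omega)\overline{Q(\Omega)}\,e^{\mathrm i\langle\Omega,x-y\rangle}\big]$$
for polynomials $P,Q$ of degree at most two. Their variances are $\mathbb E|P(\Omega)|^2$ and $\mathbb E|Q(\Omega)|^2$.

For polynomials $P_1,Q_1$ of degree at most two in one standard normal $N_1$,
$$\big|\mathbb E[P_1\overline{Q_1}e^{\mathrm itN_1}]\big|\le C(1+|t|)^4e^{-t^2/2}\|P_1\|_2\|Q_1\|_2\le Ct^{-4}\|P_1\|_2\|Q_1\|_2.$$
Apply this after conditioning on $S$ and on the part of $N$ orthogonal to $x-y$. Writing $V_P(S)=\mathbb E[|P(\Omega)|^2\mid S]$, the covariance is at most
$$C\varepsilon^4\,\mathbb E\big[S^{-2}\sqrt{V_P(S)V_Q(S)}\big]$$
in absolute value.

The function $V_P$ is a nonnegative polynomial of degree at most two in $S$. For the Matérn kernel, equivalence of norms on this three-dimensional space gives $V_P(S)\le C(1+S)^2\,\mathbb EV_P(S)$. For RBF this is trivial. Since $\mathbb E[(1+S)^2/S^2]<\infty$, the correlation is at most $\psi:=C\varepsilon^4$. By independence and Cauchy–Schwarz, the same bound holds for combinations involving all components of $F$.

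We use Gaussian hypercontractivity (Nelson, 1973) in the following form. If the canonical correlations of jointly Gaussian vectors $X,X'$ are at most $\psi$, then
$$\mathbb P(X\in A,\,X'\in A')\le\big(\mathbb P(X\in A)\,\mathbb P(X'\in A')\big)^{1/(1+\psi)}.$$
So the defects at $x$ and $y$ are both at most $\varepsilon$ with probability at most $\pi^{2-2\psi}$.

*Many points.* Choose a $(1/\varepsilon)$-separated set of at least $\varepsilon^{-3d}$ points in $B(0,\varepsilon^{-4})$, and let $\Delta^*$ be the least defect among them. The expected number of points with defect at most $\varepsilon$ is at least one. The second-moment inequality gives
$$\mathbb P(\Delta^*\le\varepsilon)\ge\frac1{1+\pi^{-2\psi}}\ge\tfrac12\varepsilon^{6\psi d}.$$
The variable $\Delta^*$ is built from minima and maxima of Gaussian variables with variances at most $C/d$. Gaussian concentration gives
$$\mathbb P\big(|\Delta^*-\mathbb E\Delta^*|\ge\varepsilon\big)\le2e^{-\varepsilon^2d/C}.$$
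For small $\varepsilon$ and large $d$, this is smaller than $\frac12\varepsilon^{6\psi d}$, because $\psi\log(1/\varepsilon)=o(\varepsilon^2)$. Hence $\mathbb E\Delta^*\le2\varepsilon$. A second use of concentration proves the lemma. ∎

**Lemma A.9 (Convergence).** There are constants $\varepsilon_0>0$ and $M_s$, for $2<s<\nu$, with the following property. Fix $\varepsilon\le\varepsilon_0$ and let $K\le d$. Suppose round $j$ has parameters $s=s_j$, $q_j$ and $h_j\le\min\{\rho_{j-1},\sqrt\varepsilon\}$, and uses the batch size (7). Assume:

- **(a)** $\mathcal R(2\rho_{j-1},q_j)\le B_sh_j^s$;
- **(b)** $M_sh_j^{s-1}\log^2(1/h_j)\le\rho_j\le\sqrt\varepsilon$;
- **(c)** in round 1, $M_sh_1^{s-2}\log(1/h_1)\le\varepsilon$.

Then, with probability $1-o(1)$, both residuals of the output of Algorithm 1 are at most $C_\varepsilon\sqrt d\,\rho_K$.

*Proof.* Put $L=C\sqrt{\log(1/\varepsilon)}$. We work on the following events, which hold together with probability $1-o(1)$:

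- the conclusion of Lemma A.8;
- the conclusion of Lemma A.7 in every round;
- on $B(0,2\rho_0)$, the derivatives $D\bar F$ and $D^2\bar F$ have norm at most $L$, and they vary by at most $CL\varepsilon^{(s_0-2)/2}$ over distances up to $3\sqrt\varepsilon$ (Lemma A.1).

For $M_s$ large, condition (c) gives $|\Delta_\mu-\Delta_F|\le\varepsilon$ on $B(0,\rho_0)$ after round 1. Hence $\Delta_F(x_0)\le5\varepsilon\le\chi$ and $|G_F(\theta_0)|\le8\varepsilon$. Moreover,
$$A:=DG_F(\theta_0)=\begin{pmatrix}H&J^\top\\J&0\end{pmatrix},\qquad\chi I\preceq H\preceq LI,\quad\chi\le s_{\min}(J),\quad\|J\|\le L.$$
Since $JH^{-1}J^\top\succeq(\chi^2/L)I$, block inversion gives $\|A^{-1}\|\le CL^3$.

On $\mathcal B=B(\theta_0,3\sqrt\varepsilon)$ we have $\|DG_F-A\|\le CL\varepsilon^{(s_0-2)/2}$. For small $\varepsilon$, the map $\theta\mapsto\theta-A^{-1}G_F(\theta)$ is therefore a $\frac12$-contraction of $\mathcal B$ into itself. Its fixed point $\theta^*$ is a zero of $G_F$, and
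$$|\theta-\theta^*|\le CL^3|G_F(\theta)|\quad\text{for all }\theta\in\mathcal B.\tag{8}$$
In particular, $|\theta_0-\theta^*|\le\sqrt\varepsilon$.

We now show by induction that $|\theta_j-\theta^*|\le\rho_j$. The ball over which $\theta_j$ minimizes $|G_\mu|$ contains $\theta^*$ and has radius at most $\sqrt\varepsilon$, so it lies in $\mathcal B$. On this ball $|\lambda|\le1$, and Lemma A.7 gives
$$|G_\mu-G_F|\le\eta:=C_sh_j^{s-1}\sqrt{\log(1/h_j)}.$$
Comparison with $\theta^*$ yields $|G_F(\theta_j)|\le2\eta$. Since $h_j\le\sqrt\varepsilon$, we have $L\le C\sqrt{\log(1/h_j)}$. So (8) and (b) give $|\theta_j-\theta^*|\le\rho_j$, with $M_s$ independent of $\varepsilon$.

Finally, both residuals are at most $\sqrt d\,|G_F(\theta_K)|\le CL\sqrt d\,\rho_K$. ∎

### A.5 Proofs of Theorems 5.6 and 5.7

Since $1<s_0/2<s_0-1$, we can fix $\varepsilon\le\varepsilon_0$ such that
$$M_{s_0}h^{s_0-1}\log^2(1/h)\le h^{s_0/2}\quad\text{for all }h\le\sqrt\varepsilon.$$
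Set $R_0=2\varepsilon^{-4}+2$. On the events used in Lemma A.9, all queries lie in $B(0,R_0)$ and the output is interior. Should the algorithm ever leave this ball, it stops and reports the origin.

By Lemma A.9, it suffices to reach $\rho_K\le d^{-a'}$ for a fixed $a'>a$. By Lemma A.6, condition (a) holds whenever
$$q_j\ge s_j\quad\text{and}\quad h_j\ge\rho_{j-1}/\sqrt{q_j}.\tag{9}$$

*Proof of Theorem 5.6.* For the lower bound, apply Theorem 5.5, with $q=\lfloor p\rfloor+1$ in the RBF case. For both kernels, success with probability $1/2$ requires $\omega^K\ge\ell/(C_{a,p}\log\ell)$. Hence
$$K^*(d^p)\ge\frac{\log\log d-\log\log\log d}{\log\omega}-O(1).$$

For the upper bound, round 1 uses $s=s_0$, $h_1=\rho_0/\sqrt{q_1}$ and $\rho_1=h_1^{s_0/2}$. Here $q_1\ge3$ is a constant large enough for (c) and for $h_1\le\sqrt\varepsilon$. This round costs $d^{q_1-1+o(1)}$ evaluations. Let $p_0=\max\{q_1,\,3+12a\}$, increased to at least $\nu$ in the Matérn case.

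Fix $1<\omega'<\omega$. For RBF, let $s_*=\lfloor p\rfloor+1$. For Matérn, choose $s_*\in(\omega'+1,\nu)$. In both cases $\lceil s_*\rceil-1<p$; this is where RBF needs $p$ to be a non-integer. Choose $\gamma>0$ with $\lceil s_*\rceil-1+2s_*\gamma<p$.

Every later round uses $h_j=\rho_{j-1}$ and $q_j=\lceil s_j\rceil$, so (9) holds. There are three phases.

1. Use $s=s_0$ and $\rho_j=\rho_{j-1}^{s_0/2}$ for $O(1)$ rounds, until the radius is so small that $M_{s_*}h^{s_*-1}\log^2(1/h)\le h^{\omega'}$ for every $h$ up to that radius. Each batch has size $d^{2+o(1)}$.
2. Use $s=s_*$ and $\rho_j=\rho_{j-1}^{\omega'}$ until $\rho_j\le d^{-\gamma}$. This takes $\log\ell/\log\omega'+O(1)$ rounds. Each batch has size at most $d^{\lceil s_*\rceil-1+2s_*\gamma+o(1)}$.
3. Use $s=s_0$ and $\rho_j=\rho_{j-1}^{s_0/2}$ until $\rho_j\le d^{-2a}$. This takes $O(1)$ rounds. Each batch has size at most $d^{2+12a+o(1)}$.

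The total budget is at most $d^p$ for large $d$. Letting $\omega'\uparrow\omega$ completes the proof. ∎

*Proof of Theorem 5.7, RBF kernel.* For the lower bound, take $q=\lfloor(\ell/(C_0\log\ell))^{1/K}\rfloor$ in Theorem 5.5. This gives $n^*(K)\ge d^{q/2}$.

For the upper bound, use $s=3$ and $q=\lceil C_1(\ell/\log\ell)^{1/K}\rceil$ in every round, with
$$\rho_j=h_j=\max\big\{(6\rho_{j-1}/\sqrt q)^{q/3},\ d^{-2a}\big\}.$$
Lemma A.6 with exponent $q$ gives (a). The $h_j$ are nonincreasing and $h_1\to0$, so the remaining conditions hold for large $d$.

Until the floor $d^{-2a}$ is reached,
$$\log(1/\rho_1)\ge\frac{q\log q}{12},\qquad\log(1/\rho_j)\ge\frac q3\log(1/\rho_{j-1}).$$
For $C_1$ large, depending on $a$ and $K$, we have $\frac14(q/3)^K\log q\ge2a\ell$. Hence $\rho_K=d^{-2a}$. By (7), the budget is $d^{O(q)}$. ∎

*Proof of Theorem 5.7, Matérn kernel.* For every fixed $0<\kappa<\min\{1,2a/\Lambda_K\}$, Theorem 5.5 rules out budgets $n\le\exp(d^\kappa)$.

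For the upper bound, fix $\kappa>2a/\Lambda_K$. Choose $1<\omega'<s-1<\nu-1$ with $\frac\kappa2\sum_{j=1}^K(\omega')^j>a$. In every round, use this $s$ together with
$$q=\lceil d^\kappa\rceil,\qquad h_j=\rho_{j-1}/\sqrt q,\qquad\rho_j=h_j^{\omega'}.$$
Then (9), (b) and (c) hold for large $d$, and
$$\rho_K=d^{-\frac\kappa2\sum_{j=1}^K(\omega')^j+o(1)}.$$
So the algorithm succeeds with probability $1-o(1)$.

Each $h_j^{-1}$ is polynomial in $d$, and $\binom{d+q-1}{d}\le\min\{(d+1)^q,\,q^d\}$. The budget is therefore at most $\exp\big(d^{\min\{1,\kappa\}+o(1)}\big)$. Letting $\kappa\downarrow2a/\Lambda_K$ completes the proof. ∎
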